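\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bfK}{\mathbf{K}\,}
\newcommand{\Not}{\mathbf{not}\,}
\newcommand{\head}{\mathit{head}}
\newcommand{\bodyp}{\mathit{body}^{+}}
\newcommand{\bodyn}{\mathit{body}^{-}}
\newcommand{\OB}[1]{\mathsf{OB}_{\OO,#1}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\lfp}{\mathbf{lfp}}
\newcommand{\Qwf}{Q_{\mathrm{wf}}}
\newcommand{\Qall}{Q_{\mathrm{all}}}
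\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Duel}{\mathsf{Duel}}
\newcommand{\size}{\lVert\PP\rVert}

\title{The Cost of Eliminating the Least Unintended Stable Fixpoint with a Black-Box Ontology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximators for hybrid MKNF knowledge bases can have stable fixpoints that are not models, and such a fixpoint can hide the well-founded model. We bound the cost of removing these fixpoints for every finite ground normal program, when the ontology is arbitrary and is reached only through satisfiability calls. Polynomially many calls remove all of them except the least and the greatest. The cost of removing the least one is governed by $\mu$, the largest number of three-valued models that the program has under any one ontology. With $n$ atoms, computing the well-founded model whenever it exists takes at least $\sqrt{\mu}/(n+1)^2-1$ and at most $(n+1)^{12\log_2(2\mu)}$ calls in the worst case. For some programs the exponent of the upper bound is optimal up to a constant factor. For a class of programs closed under deleting rules, the well-founded model can be computed in quasi-polynomial time relative to the ontology if and only if $\mu$ is quasi-polynomially bounded. No complexity-theoretic assumption is used.
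\end{abstract}

\section{Introduction}\label{sec-intro}

Approximation fixpoint theory (AFT) \cite{dmt} derives the semantics of a nonmonotonic language from the stable fixpoints of an approximator.\footnote{All proofs are in Appendix~\ref{app}.} For hybrid MKNF knowledge bases \cite{mr,kah}, which combine rules with an ontology, some stable fixpoints are \emph{unintended}: they are not models. When the least stable fixpoint is unintended, stable revision misses the well-founded model.

A sequence of operators has reduced this problem. Knorr et al.\ \cite{kah} gave an alternating fixpoint construction. Ji et al.\ \cite{jly} and Liu and You \cite{ly21} added inferences to it. Killen and You \cite{ky} (see also \cite{kgy}) introduced recurrent approximators, which remember false atoms between iterations, and suggested lookahead as a next step. The general problem is intractable \cite{ly17}, and a recent complete procedure falls back on guess-and-check when propagation does not suffice \cite{nrd}. These results leave a question unanswered. Given a program, what does it cost to eliminate its unintended stable fixpoints, by any method?

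The operators above never read the axioms of the ontology. They only ask whether it is satisfiable together with a set of literals. We answer the question in this setting, up to a quasi-polynomial, for every finite ground normal program $\PP$ and ontologies that may mention any of its atoms. Let $\PP$ have $n$ atoms, and let $\mu(\PP)$ be the largest number of three-valued models of $(\OO,\PP)$ over all ontologies $\OO$.

\begin{enumerate}
\item There is an ordinary approximator, polynomial-time relative to the ontology, that keeps every model and has at most two unintended stable fixpoints, the least and the greatest (Proposition~\ref{prop-two}). This simple observation isolates the least one as the real difficulty.
\item All models, and hence the well-founded model, can be found with $(n+1)^{O(\log 2\mu(\PP))}$ calls (Theorem~\ref{thm-upper}). In particular, boundedly many models imply polynomially many calls.
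\item Every method needs $\sqrt{\mu(\PP)}/(n+1)^2-1$ calls on some ontology, even if a well-founded model is promised to exist (Theorem~\ref{thm-lower}). Some programs need $n^{\Omega(\log 2\mu(\PP))}$ calls (Theorem~\ref{thm-tight}).
\item If $\mu$ is quasi-polynomially bounded on all subsets of $\PP$, then quasi-polynomial \emph{time} suffices, counting a call as one step (Theorem~\ref{thm-time}). This gives a dichotomy for all classes of programs closed under deleting rules (Corollary~\ref{cor}).
\end{enumerate}

\begin{example}\label{ex-running}
Consider the stratified program
\[
\bfK h_i \leftarrow \Not b_i. \qquad (1\le i\le 2k)
\]
For a set $I$ of $k$ indices, let $\OO_I$ assert the following: either fewer than $k$ of the $h_i$ hold, or exactly those with $i\in I$ hold and so does every $b_j$ with $j\notin I$. With $\OO_I$ the program has a single model, which is two-valued. Its true atoms are the $h_i$ with $i\in I$ and the $b_j$ with $j\notin I$.

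A call distinguishes $\OO_I$ from the ontology ``fewer than $k$ of the $h_i$ hold'' only if the $h_i$ that it assumes are exactly those with $i\in I$. So finding the model can take $\binom{2k}{k}-1$ calls. This cost shows up as a number of models under a \emph{different} ontology. Under the disjunction of all the $\OO_I$, all $\binom{2k}{k}$ of these interpretations are models.
\end{example}

Our upper bound says that this is the only source of difficulty. Whenever the models are expensive to find, some ontology gives the same program many models. The proof turns an unsuccessful search into such an ontology.

Ontologies have been treated as oracles in query-driven procedures for hybrid MKNF \cite{aks}. Cuenca Grau and Motik \cite{cm} prove lower bounds on calls for monotonic reasoning with a hidden ontology. We know of no earlier pair of upper and lower bounds that applies to each individual program. It is classical that short unambiguous certificates lead to few queries when the answers of an oracle are independent bits \cite{bi}. The answers of an ontology constrain one another, and Theorem~\ref{thm-tight} shows that no bound polynomial in $n$ and $\mu$ holds here.

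Sections~\ref{sec-prelim} and~\ref{sec-mknf} fix notation for AFT and hybrid MKNF. Section~\ref{sec-complete} removes all but two unintended fixpoints and defines the cost of removing the least. Section~\ref{sec-upper} gives the upper bounds and Section~\ref{sec-lower} the lower bounds.

\section{Preliminaries}\label{sec-prelim}

Let $\Sigma$ be a finite set of $n\ge1$ atoms and write $\nu=n+1$. Logarithms are in base two. An \emph{approximation} is a pair $(T,P)\in\wp(\Sigma)^2$ of true and possibly true atoms. The \emph{precision ordering} is
\[
(T,P)\preceq_p(T',P') \quad\text{iff}\quad T\subseteq T' \text{ and } P'\subseteq P .
\]
As in \cite{ky}, an \emph{approximator} is any $\preceq_p$-monotone operator $o$ on $\wp(\Sigma)^2$. Its \emph{stable fixpoints} are the fixpoints of
\[
S(o)(T,P)=\big(\lfp\; o(\cdot,P)_1,\ \lfp\; o(T,\cdot)_2\big).
\]
They form a complete lattice under $\preceq_p$.

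A \emph{recurrent approximator} \cite{ky} applies the same construction to $\wp(\Sigma)^2$ in place of $\wp(\Sigma)$. Its stable fixpoints have the form $(T,\Sigma\setminus P,\Sigma\setminus T,P)$, and we identify this tuple with $(T,P)$. For either kind of approximator, iteration reaches the least stable fixpoint within $2(2n+1)(4n+1)\le16\nu^2$ evaluations.

\section{Hybrid MKNF Knowledge Bases}\label{sec-mknf}

A \emph{program} $\PP$ is a finite set of ground rules
\[
\bfK h\leftarrow \bfK p_1,\dots,\bfK p_i,\ \Not q_1,\dots,\Not q_j
\]
over atoms other than equalities. For such a rule $r$ we write $\head(r)=h$, $\bodyp(r)=\{p_1,\dots,p_i\}$ and $\bodyn(r)=\{q_1,\dots,q_j\}$. We take $\Sigma$ to be the set of atoms of $\PP$. The size $\size$ is one more than the number of occurrences of atoms. A \emph{knowledge base} $(\OO,\PP)$ adds an ontology $\OO$ with first-order translation $\pi(\OO)$.

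We use the three-valued semantics of \cite{kah} in the form given in \cite{ky}. An \emph{MKNF interpretation} is a pair $(M,N)$ of sets of first-order interpretations with $\emptyset\ne N\subseteq M$. It \emph{induces} $(T,P)$, where $T$ and $P$ consist of the atoms of $\Sigma$ true throughout $M$ and throughout $N$, respectively. The value of $\bfK a$ is $\mathbf t$ if $a\in T$, $\mathbf f$ if $a\notin P$, and $\mathbf u$ otherwise. The value of $\Not a$ is obtained by exchanging $\mathbf t$ and $\mathbf f$. A rule is satisfied if its head is at least the minimum of its body under $\mathbf f<\mathbf u<\mathbf t$.

We say $(M',N')$ satisfies $(\OO,\PP)$ \emph{relative to} $(M,N)$ if two conditions hold. All members of $M'$ satisfy $\pi(\OO)$, and all rules are satisfied when $\mathbf K$ is read in $(M',N')$ and $\mathbf{not}$ in $(M,N)$. The pair $(M,N)$ is an \emph{MKNF model} if it is maximal, under componentwise inclusion, among the MKNF interpretations that satisfy $(\OO,\PP)$ relative to $(M,N)$.

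For $X\subseteq\Sigma$ let $\OB{X}=\{\pi(\OO)\}\cup X$. We call $X$ \emph{closed} if $\OB{X}$ is satisfiable and entails no atom of $\Sigma\setminus X$. The intersection of two closed sets is closed. If $\OB{X}$ is satisfiable, $\cl(X)$ denotes the least closed superset of $X$.

The \emph{reduct} $\PP^X$ consists of the implications $\bodyp(r)\to\head(r)$ for the rules with $\bodyn(r)\cap X=\emptyset$. Let $\Gamma(X)$ be the least closed set that satisfies $\PP^X$. If there is none, let $\Gamma(X)=\top$, a new element strictly above every subset of $\Sigma$. The map $\Gamma$ is antitone. The following restates a characterization of Liu and You \cite{ly17,ly21}.

\begin{proposition}\label{prop-models}
Inducing is a bijection from the MKNF models of $(\OO,\PP)$ to the pairs $(T,P)$ with $T\subseteq P$, $T=\Gamma(P)$ and $P=\Gamma(T)$. This remains true if $\Sigma$ contains atoms that do not occur in $\PP$.
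\end{proposition}

We call these pairs \emph{models}. The \emph{well-founded model} is the $\preceq_p$-least model, if there is one. Because $\Gamma$ is antitone, any two models satisfy
\begin{equation}\label{eq-order}
T\subseteq T' \iff P'\subseteq P .
\end{equation}
In particular, either component determines a model.

For $\cF\subseteq\wp(\Sigma)$, let $\OO[\cF]$ be a propositional ontology over $\Sigma$ whose satisfying assignments are the members of $\cF$. Its closed sets are the intersections of nonempty subfamilies of $\cF$.

\begin{definition}
A \emph{call} $(X,B)$, with $X,B\subseteq\Sigma$, asks whether $\OB{X}\cup\{\neg b\mid b\in B\}$ is satisfiable. In bounds on time, a call counts as one step.
\end{definition}

Testing $\OB{X}$ and computing $\cl(X)$ takes at most $\nu$ calls. Alternating this with the reduct computes $\Gamma(X)$ with at most $\nu^2$ calls.

\section{Complete Approximators}\label{sec-complete}

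An approximator is \emph{sound} if every model is one of its stable fixpoints. Let $(T_0,P_0)$ be any approximation that is $\preceq_p$-below every model. For example, take $(\emptyset,\Sigma)$ or the least stable fixpoint of any sound approximator, recurrent or not. Define $\Theta(T,P)=(f(P),g(T))$, where the first applicable case is used:
\[
f(P)=\begin{cases}
\Sigma & \text{if } \Gamma(P)\not\subseteq P\\
T_0 & \text{if } T_0\not\subseteq\Gamma(P)\\
\Gamma(P) & \text{otherwise}
\end{cases}
\qquad
g(T)=\begin{cases}
\emptyset & \text{if } T\not\subseteq\Gamma(T)\\
P_0 & \text{if } \Gamma(T)\not\subseteq P_0\\
\Gamma(T) & \text{otherwise.}
\end{cases}
\]

\begin{proposition}\label{prop-two}
The operator $\Theta$ is a sound approximator. Every stable fixpoint other than the least and the greatest is a model, and the least is at least as precise as $(T_0,P_0)$. Given $(T_0,P_0)$, an evaluation takes polynomial time and at most $2\nu^2$ calls.
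\end{proposition}

The number two cannot be lowered in general. The rules $\bfK a\leftarrow\Not b$ and $\bfK b\leftarrow\Not a$ with the ontology $\neg(a\land b)$ have exactly two models, and they are incomparable. A lattice that contains both needs two more elements.

So the number of unintended stable fixpoints is not what separates stable revision from the well-founded model. What matters is whether the least one is intended.

\begin{definition}
A \emph{complete approximator} for $\PP$ is a deterministic procedure that reaches the ontology only through calls and, for each ontology, evaluates a sound approximator (ordinary or recurrent). Its least stable fixpoint must be the well-founded model whenever that model exists.
\end{definition}

\begin{definition}
Let $\Qall(\PP)$ be the least $q$ such that a deterministic procedure lists all models of $(\OO,\PP)$ with at most $q$ calls, for every $\OO$. Define $\Qwf(\PP)$ likewise for the task of returning the well-founded model, where any output is allowed if there is none. Let
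\[
\mu(\PP)=\max_{\OO}\ \big|\{\text{models of }(\OO,\PP)\}\big| .
\]
\end{definition}

We have $\Qwf\le\Qall$ and $1\le\mu\le2^n$. A complete approximator that makes $q$ calls per evaluation gives $\Qwf\le16\nu^2q$. Conversely, we can list the models and use their greatest lower bound as $(T_0,P_0)$. This makes $\Theta$ complete, at a cost of $\Qall+2\nu^2$ calls. It therefore suffices to bound $\Qall$ from above and $\Qwf$ from below.

\section{A Complete Approximator}\label{sec-upper}

The atoms of a model are obtained one at a time, each from a rule or from the ontology. The ontology can never lead out of a closed set, so only a rule can. We build a search procedure on this fact.

\begin{definition}
Let $d=(T_d,P_d,<)$, where $T_d\subseteq P_d\subseteq\Sigma$ and $<$ is a linear order on $P_d$ with $T_d$ as an initial segment.
\begin{itemize}
\item $d$ \emph{satisfies} a rule $r$ if $T_d$ satisfies $\{r\}^{P_d}$ and $P_d$ satisfies $\{r\}^{T_d}$.
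\item A rule $r$ \emph{supports} $a\in P_d$ if $\head(r)=a$, all atoms of $\bodyp(r)$ precede $a$, and $\bodyn(r)$ is disjoint from $P_d$ if $a\in T_d$ and from $T_d$ otherwise.
\item The \emph{exit} of $d$ from $Y\subseteq\Sigma$ is the first atom of $P_d\setminus Y$. We say $d$ \emph{respects} $Y$ if $P_d\subseteq Y$ or some rule of $\PP$ supports the exit.
\end{itemize}
We call $d$ a \emph{derivation} if it satisfies every rule of $\PP$ and respects $T_d$. Its \emph{pair} is $(T_d,P_d)$.
\end{definition}

These notions depend on the program alone. A derivation is \emph{valid} for $\OO$ if $T_d$ and $P_d$ are closed and $d$ respects every closed set.

\begin{lemma}\label{lem-valid}
The models of $(\OO,\PP)$ are exactly the pairs of the valid derivations.
\end{lemma}

Two derivations $d$ and $e$ are \emph{compatible} if their pairs differ, $d$ respects $T_e$ and $P_e$, and $e$ respects $T_d$ and $P_d$.

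\begin{lemma}\label{lem-compatible}
A set of pairwise compatible derivations has at most $\mu(\PP)$ members.
\end{lemma}

The procedure in Figure~\ref{fig} keeps a global record of models. A set of derivations is \emph{settled} once the pair of each of its valid members has been recorded. The routine $\Solve_k$ tries to settle a set. It does so through duels, each of which receives two sets, settles one of them, and returns the side that it settled.

\begin{figure}[t]
\hrule\medskip
\noindent$\Solve_k(\cC)$:
\begin{enumerate}
\item Take in turn each of the $2n$ statements ``$a\in T_d$'' and ``$a\in P_d$''. Split $\cC$ into the set $\cA$ on which it holds and the set $\cB$ on which it does not. Run $\Duel_{k,1}(\cA,\cB)$. Replace $\cC$ by the side that was not returned, and note the truth value of the statement for that side.
\item The noted values describe one pair $(T,P)$. Record it if it is a model.
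\end{enumerate}
\noindent$\Duel_{k,j}(\cA,\cB)$ for $1\le j\le4$: Write $Y_e=T_e$ if $j\le2$ and $Y_e=P_e$ otherwise. Start with $L=\emptyset$.
\begin{enumerate}
\item If $\OB{L}$ is unsatisfiable, return $\cB$. Otherwise replace $L$ by $\cl(L)$.
\item For each $h\in\Sigma\setminus L$, run $\Duel_{k,j+1}(\cB_h,\cA_h)$, where
\begin{align*}
\cA_h&=\{d\in\cA\mid h \text{ is the exit of $d$ from $L$ and is supported}\},\\
\cB_h&=\{e\in\cB\mid L\subseteq Y_e,\ h\notin Y_e\}.
\end{align*}
As soon as one of these returns $\cB_h$, add $h$ to $L$ and go to step 1.
\item Run $\Duel_{k,j+1}(\cB_*,\cA_*)$, where
\[
\cA_*=\{d\in\cA\mid P_d\subseteq L\},\qquad \cB_*=\{e\in\cB\mid L\subseteq Y_e\}.
\]
Return $\cB$ if it returns $\cB_*$, and return $\cA$ otherwise.
\end{enumerate}
\noindent$\Duel_{k,5}(\cA,\cB)$: If a side is empty, return it. Otherwise, if $k>0$, run $\Solve_{k-1}$ on both sides and return one on which it did not fail. If $k=0$ or both runs fail, the enclosing $\Solve_k$ stops and \emph{fails}.
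\medskip\hrule
\caption{A procedure that lists the models of a knowledge base}\label{fig}
\end{figure}

Each of the four nested duels enforces one of the four ``respects'' conditions of compatibility, which is why the sides are exchanged between levels. At the fifth level, every member of one side is compatible with every member of the other. A failure on both sides then doubles the number of compatible derivations. Recursion with a decreasing budget resembles the treatment of decision trees of bounded rank in \cite{eh}. The duels are what tie the budget to a number of models.

\begin{theorem}\label{thm-upper}
Run $\Solve_k$ on the set of all derivations of $\PP$, with any ontology. It makes at most $\nu^{11(k+1)}$ calls. If it does not fail, it records exactly the models. It can fail only if $\mu(\PP)\ge2^{k+1}$. Trying $k=0,1,2,\dots$ therefore gives
\[
\Qall(\PP)\le(n+1)^{12\log(2\mu(\PP))}.
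\]
With an NP oracle that has no access to the ontology, the total time is $\size^{O(\log(2\mu(\PP)))}$.
\end{theorem}

The procedure need not know $\mu(\PP)$, and the bound on calls does not depend on the number of rules.

\begin{example}
Fix any tournament on the indices of Example~\ref{ex-running}, and add the rules
\begin{align*}
&\bfK z\leftarrow\Not b_i,\ \Not h_j. &&(j=i\text{ or $j$ beats $i$})\\
&\bfK a\leftarrow\bfK z. &&(a\in\Sigma)
\end{align*}
There are still exponentially many candidates. Every set $Y$ that contains all the $h_i$ and omits $z$ gives a model $(Y,Y)$ under $\OO[\{Y\}]$.

However, $\mu\le2$. At most one model has $z\in P$, since then $P=\Sigma$. In any other model, $b_i\notin T$ forces $h_i\in T$, and also $h_j\in T$ for all $j$ that beat $i$. Hence $T=P=\cl(\{h_i\mid b_i\notin T\})$. Two such models $T\ne T'$ would be incomparable by (\ref{eq-order}). There would be an $i$ with $b_i\notin T$ and $h_i\notin T'$, and a $j$ with $b_j\notin T'$ and $h_j\notin T$. Then $i\ne j$ and neither beats the other, which is impossible. So polynomially many calls suffice for every tournament and every ontology.
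\end{example}

The NP oracle is used only to test sets of derivations for emptiness. We can dispense with it if subprograms also have few models. Let $\mu^*(\PP)=\max\{\mu(\PP')\mid\PP'\subseteq\PP\}$.

\begin{theorem}\label{thm-time}
A deterministic algorithm, with no oracle other than the ontology, lists the models of any knowledge base $(\OO,\PP)$ in time $\size^{O(\log\size\cdot\log(2\mu^*(\PP)))}$.
\end{theorem}

\section{Lower Bounds}\label{sec-lower}

We now reverse the reasoning of Example~\ref{ex-running}. From one ontology with many models, we build many ontologies that are hard to tell apart and that each have a well-founded model.

\begin{lemma}\label{lem-hide}
Let $\OO_0,\OO_1,\dots,\OO_K$ be ontologies such that $\PP$ has pairwise distinct well-founded models under $\OO_1,\dots,\OO_K$. Suppose that for each call, at most $D>0$ of these $K$ ontologies answer differently from $\OO_0$. Then $\Qwf(\PP)\ge(K-1)/D$.
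\end{lemma}

\begin{theorem}\label{thm-lower}
Every program $\PP$ satisfies $\Qwf(\PP)\ge\sqrt{\mu(\PP)}/(n+1)^2-1$.
\end{theorem}

One might hope to close the gap between Theorems~\ref{thm-upper} and~\ref{thm-lower} with an upper bound polynomial in $n$ and $\mu$. There is no such bound. Our construction uses the forbidden-intersection graphs of Frankl and R\"odl \cite{fr}. Graphs of this kind also separate the vector chromatic number from the chromatic number \cite{kms}.

\begin{theorem}\label{thm-tight}
There is a constant $c>0$ with the following property. For all sufficiently large $q$, with $g=\binom{8q}{4q}$, and for all $1\le k\le g$, some program $\PP$ with $n=2kg+1$ atoms and $O(n^2)$ rules satisfies
\[
2^k\le\mu(\PP)\le3^k+1 \qquad\text{and}\qquad \Qwf(\PP)\ge n^{ck}.
\]
\end{theorem}

So the exponent in Theorem~\ref{thm-upper} is optimal up to a constant factor. Taking $k=\lceil\log g\rceil$ gives programs that never have more than $n^2$ models and yet need $n^{\Omega(\log n)}$ calls.

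Call a bound \emph{quasi-polynomial} if it has the form $2^{O(\log^t\size)}$ for a constant $t$.

\begin{corollary}\label{cor}
For any class of programs, the following are equivalent.
\begin{enumerate}[i.]
\item $\mu$ is quasi-polynomially bounded.
\item $\Qwf$ is quasi-polynomially bounded.
\item The programs have complete approximators that make quasi-polynomially many calls.
\end{enumerate}
If the class is closed under deleting rules, they are also equivalent to the following.
\begin{enumerate}[i.]
\setcounter{enumi}{3}
\item One algorithm, given a program of the class and calls to the ontology, evaluates a complete approximator in quasi-polynomial time.
\end{enumerate}
\end{corollary}

\section{Summary}

For ground normal programs, an ordinary approximator that is polynomial relative to the ontology removes all but two unintended stable fixpoints. With a black-box ontology, the worst-case number of calls needed to remove the least one is determined, up to a quasi-polynomial, by the number of models that the program can have.

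The lower bounds cover recurrent approximators, every choice of the filter function of \cite{ky}, and every form of lookahead that reaches the ontology through calls. They measure calls against the size of the program, and the ontologies in their proofs may be exponentially larger than the program. They say nothing about methods that read the axioms.

\section{Future Work}

We have not characterized the programs for which polynomially many calls suffice. Bounded $\mu$ is sufficient. Polynomially bounded $\mu$ is necessary but, by Theorem~\ref{thm-tight}, not sufficient. We also do not know whether the factor $\log\size$ in the exponent of Theorem~\ref{thm-time} is needed.

Our ontologies may mention every atom of the program. If some atoms are known to be hidden from the ontology, a different parameter is required.

\begin{example}
For $1\le i\le k$, take the rules
\[
\bfK a_i\leftarrow\Not b_i.\qquad
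\bfK b_i\leftarrow\Not a_i,\ \Not b_i.\qquad
\bfK w_i\leftarrow\bfK b_i.
\]
Allow the ontology to mention only the $w_i$. Each $b_i$ is false or undefined, and the models correspond to the sets $\{w_i\mid b_i\text{ is undefined}\}$ that are satisfiable with the ontology. There can be $2^k$ of them. Yet the well-founded model, if there is one, corresponds to the greatest such set and is found with $O(k)$ calls.
\end{example}

\appendix
\section{Appendix: Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop-models}]
Let $(M,N)$ induce $(T,P)$ and let $(M',N')$ induce $(T',P')$. A rule is satisfied iff a true body implies a true head and a non-false body implies a non-false head. So $(M',N')$ satisfies $(\OO,\PP)$ relative to $(M,N)$ iff
\begin{equation}\label{eq-rel}
\text{all members of $M'$ satisfy }\pi(\OO),\qquad T'\models\PP^P,\qquad P'\models\PP^T .
\end{equation}
Under (\ref{eq-rel}) the sets $T'$ and $P'$ are closed, so $\Gamma(P)\subseteq T'$ and $\Gamma(T)\subseteq P'$. In particular, (\ref{eq-rel}) has no solution if $\Gamma(T)=\top$.

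Otherwise let $M^*$ and $N^*$ be the sets of models of $\OB{\Gamma(P)}$ and $\OB{\Gamma(T)}$. Since $\Gamma(P)\subseteq\Gamma(T)$, the pair $(M^*,N^*)$ is an MKNF interpretation. It induces $(\Gamma(P),\Gamma(T))$ and is the greatest solution of (\ref{eq-rel}). Hence $(M,N)$ is an MKNF model iff it equals $(M^*,N^*)$.

An MKNF model is thus determined by its induced pair, which satisfies the stated conditions. Conversely, if $(T,P)$ satisfies them, then the models of $\OB{T}$ and $\OB{P}$ form an MKNF interpretation that induces $(T,P)$ and equals $(M^*,N^*)$. We used only that $\Sigma$ contains the atoms of $\PP$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-two}]
We always have $T_0\subseteq f(P)$ and $g(T)\subseteq P_0$.

Let $P\subseteq P'$. If the first case applies to $P$, then $f(P')\subseteq\Sigma=f(P)$. Otherwise $\Gamma(P')\subseteq\Gamma(P)\subseteq P\subseteq P'$, so it does not apply to $P'$ either. If the second case applies to $P'$, then $f(P')=T_0\subseteq f(P)$. Otherwise the third case applies to both. So $f$ is antitone.

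Let $T\subseteq T'$. If the first case applies to $T'$, then $g(T')=\emptyset$. Otherwise $T\subseteq T'\subseteq\Gamma(T')\subseteq\Gamma(T)$, so it does not apply to $T$ either. If the second case applies to $T$, then $g(T')\subseteq P_0=g(T)$. Otherwise the third case applies to both. So $g$ is antitone, and $\Theta$ is an approximator.

The maps $\Theta(\cdot,P)_1$ and $\Theta(T,\cdot)_2$ are constant, so $S(\Theta)=\Theta$. For a model, the third cases apply, so it is a fixpoint. Every fixpoint is at least as precise as $(T_0,P_0)$, and any two fixpoints satisfy (\ref{eq-order}) because $f$ and $g$ are antitone. Therefore a fixpoint with $T=\Sigma$ or $P=\emptyset$ is the greatest, and one with $T=T_0$ or $P=P_0$ is the least. For any other fixpoint the third cases apply. Then $T=\Gamma(P)\subseteq P=\Gamma(T)$, and it is a model. An evaluation computes $\Gamma$ twice.
\end{proof}

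\begin{proof}[Proof of Lemma~\ref{lem-valid}]
Let $d$ be valid with pair $(T,P)$. Then $T$ and $P$ are closed and satisfy $\PP^P$ and $\PP^T$, respectively. Let $Z$ be closed and satisfy $\PP^P$. If $T\not\subseteq Z$, the exit $a$ of $d$ from $Z$ lies in $T$. It is supported, so it is the head of an implication of $\PP^P$ whose body precedes $a$ and hence lies in $Z$. This gives $a\in Z$, a contradiction. Thus $T=\Gamma(P)$. Since $\PP^P\subseteq\PP^T$, the same argument shows that every closed set satisfying $\PP^T$ contains $P$. Thus $P=\Gamma(T)$.

Conversely, let $(T,P)$ be a model. Start with $X=\emptyset$. While possible, append a new atom that is entailed by $\OB{X}$ or is the head of an implication of $\PP^P$ with body in $X$. The set $X$ stays inside $T$ and ends as a closed set satisfying $\PP^P$, so it ends as $T$. Continue in the same way with $\PP^T$, ending with $P$.

This orders $P$ so that each atom is supported or is entailed by the ontology and its predecessors. An exit from a closed set is not of the second kind. So the resulting triple respects every closed set, including $T$. It satisfies every rule, and is therefore a valid derivation.
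\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-compatible}]
Let $\cF$ consist of the sets $T_e$ and $P_e$ of the given derivations. Each given derivation $d$ respects every member of $\cF$: it respects $T_d$ by definition, $P_d$ trivially, and the others by compatibility. The exit of $d$ from an intersection of sets, if it exists, is its exit from one of these sets. So $d$ respects every closed set of $\OO[\cF]$ and is valid for that ontology. By Lemma~\ref{lem-valid}, the pairs are distinct models of $(\OO[\cF],\PP)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
\emph{Correctness.} We show that a duel returns only a settled side, and that $\Solve_k$ settles its argument unless it fails. We use induction on $k$ and, for fixed $k$, downward induction on $j$. The claim for $\Duel_{k,5}$ follows from the claim for $\Solve_{k-1}$ and the fact that the empty set is settled.

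For $j\le4$, the following is an invariant:
\begin{quote}
the pair of every valid $e\in\cB$ with $L\not\subseteq Y_e$ has been recorded.
\end{quote}
It holds for $L=\emptyset$. For valid $e$ the set $Y_e$ is closed. So if $\OB{L}$ is unsatisfiable, no valid $e$ has $L\subseteq Y_e$, and $\cB$ is settled. For the same reason, replacing $L$ by $\cl(L)$ preserves the invariant. Adding $h$ preserves it because $\cB_h$ has just been settled.

Suppose step 3 is reached. If $\cB_*$ is returned there, the invariant shows that $\cB$ is settled. Otherwise $\cA_*$ and all the $\cA_h$ are settled for the current $L$. This $L$ is closed, so every valid $d\in\cA$ respects it and belongs to one of these sets. Hence $\cA$ is settled.

In $\Solve_k$, every discarded side is settled. All remaining derivations have the pair tested in step 2. If one of them is valid, that pair is a model by Lemma~\ref{lem-valid} and is recorded. This completes the induction. Only models are ever recorded, so by Lemma~\ref{lem-valid} a successful run on all derivations records exactly the models.

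\emph{Failure.} Let $d\in\cA_h$ and $e\in\cB_h$. The atoms that precede $h$ in $d$ lie in $L\subseteq Y_e$, and $h\notin Y_e$. So $h$ is also the exit of $d$ from $Y_e$, and $d$ respects $Y_e$. If $d\in\cA_*$ and $e\in\cB_*$, then $P_d\subseteq L\subseteq Y_e$, and again $d$ respects $Y_e$.

These properties pass to subsets. Since the sides are exchanged at each level, levels 1 and 2 give them for $T$ in both directions, and levels 3 and 4 give them for $P$. The two sides also disagree on the statement chosen by $\Solve_k$. So in every $\Duel_{k,5}$, each member of one side is compatible with each member of the other.

It follows by induction that if $\Solve_k(\cC)$ fails, then $\cC$ contains $2^{k+1}$ pairwise compatible derivations. For $k=0$, take one member from each side of the failing duel. For $k>0$, take $2^k$ pairwise compatible members from each side. Lemma~\ref{lem-compatible} gives $\mu(\PP)\ge2^{k+1}$.

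\emph{Calls.} Let $s_k$ be the largest number of calls made by $\Solve_k$, with $s_{-1}=0$. Let $D_j$ be the corresponding number for $\Duel_{k,j}$. Then $D_5\le2s_{k-1}$. A duel with $j\le4$ enters step 1 at most $\nu$ times, because $L$ grows. Each such round makes at most $\nu$ calls and runs at most $\nu$ duels. So $D_j\le\nu^2(1+D_{j+1})$, and since $\nu\ge2$ we obtain $D_1\le2\nu^8(s_{k-1}+1)$. Therefore
\[
s_k+1\le 2nD_1+2\nu^2+1\le4\nu^9(s_{k-1}+1)\le\nu^{11}(s_{k-1}+1),
\]
and $s_k\le\nu^{11(k+1)}$. The run with $k=\lfloor\log\mu(\PP)\rfloor$ cannot fail. The runs up to this one make at most $2\nu^{11(k+1)}\le\nu^{12\log(2\mu(\PP))}$ calls in total.

\emph{Time.} Store each set of derivations as the list of its $O(n(k+1))$ defining conditions. Nonemptiness is then in NP and does not involve $\OO$. The recurrence above also bounds the number of invocations of routines by $\nu^{O(k+1)}$, and each does polynomial work of its own.
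\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-time}]
Let $m=|\PP|$. A \emph{weak derivation} is a triple $d=(T_d,P_d,<)$ as before, which need not satisfy all rules. We require only the following:
\begin{quote}
(W)\quad if $T_d\ne P_d$, the first atom of $P_d\setminus T_d$ is supported by a rule that $d$ satisfies.
\end{quote}
Every derivation is a weak derivation. Run $\Solve_k$ on the set of all weak derivations, for $k=0,1,\dots$ until it succeeds, with one change. Step 2 of a duel now ranges over the rules $r$ whose head $h$ is not in $L$, and uses
\begin{align*}
\cA_r&=\{d\in\cA\mid h\text{ is the exit of $d$ from $L$, $r$ supports $h$, $d$ satisfies }r\},\\
\cB_r&=\{e\in\cB\mid L\subseteq Y_e,\ h\notin Y_e,\ e\text{ satisfies }r\}.
\end{align*}
The word ``valid'' still applies only to derivations. These satisfy every rule, so the correctness proof of Theorem~\ref{thm-upper} is unchanged. There are $\size^{O(k+1)}$ invocations of routines. It remains to bound $k$ and to test emptiness.

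\emph{Bounding $k$.} Suppose $\Solve_k$ fails. Unfolding the failure argument gives a complete binary tree of depth $k+1$ whose leaves are weak derivations with distinct pairs. In particular $k+1\le2n$. Each inner node corresponds to a failing duel at level five. Label it with the set $\Lambda$ of at most four rules selected by the four enclosing duels. Then:
\begin{enumerate}[(a)]
\item every leaf below the node satisfies the rules of $\Lambda$;
\item if two leaves $d,e$ lie below different children of the node, then any exit of $d$ from $T_e$ or $P_e$ is supported by a rule of $\Lambda$.
\end{enumerate}
A leaf may violate rules that label other branches. We therefore extract leaves that share their labels, by the counting argument behind Pajor's form of the Sauer--Shelah lemma \cite{pajor}.

Choose a set $U$ of at least $2^{k+1}/(m+1)$ leaves for which the same set $\Lambda_0$ of at most one rule witnesses (W). The \emph{tag} of an inner node is its depth together with its label. There are at most $2n(m+1)^4$ tags. For each node $v$, define a set $W(v)$ of words over the tags. For a leaf, $W(v)$ contains just the empty word if $v\in U$, and is empty otherwise. For a node with tag $\tau$ and children $v_0,v_1$, let
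\[
W(v)=W(v_0)\cup W(v_1)\cup\{\tau w\mid w\in W(v_0)\cap W(v_1)\}.
\]
Tags include depths, so no word of $W(v_0)\cup W(v_1)$ contains $\tau$. Hence $|W(v)|=|W(v_0)|+|W(v_1)|$, and the root has $|U|$ words.

By induction, a word of length $t$ in $W(v)$ yields $2^t$ leaves of $U$ below $v$ with two properties. Every tag of the word occurs on the path to each of them, and any two of them branch apart at a node whose tag is in the word. Let $\PP'$ consist of $\Lambda_0$ and the rules in the word. By (W), (a) and (b), these leaves are pairwise compatible derivations of $\PP'$ over $\Sigma$. Lemma~\ref{lem-compatible} and the last sentence of Proposition~\ref{prop-models} give $2^t\le\mu^*(\PP)$. Counting the words of length at most $\log\mu^*(\PP)$, we obtain
\[
\frac{2^{k+1}}{m+1}\le\big(1+2n(m+1)^4\big)^{\log\mu^*(\PP)} .
\]
So the first successful $k$ is $O(\log\size\cdot\log(2\mu^*(\PP)))$.

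\emph{Testing emptiness.} A set that arises during $\Solve_k$ is described by (W) and three kinds of conditions:
\begin{itemize}
\item conditions that put a given atom inside or outside $T_d$ or $P_d$;
\item at most $4(k+1)$ conditions ``$d$ satisfies $r$'';
\item at most $4(k+1)$ conditions ``$\head(r)$ is the exit from $L$ and $r$ supports it''.
\end{itemize}
A condition of the second kind is a conjunction of two disjunctions of conditions of the first kind. We enumerate all ways to make the following choices. For (W), choose either $T_d=P_d$ or a witnessing rule $r_0$. Choose one disjunct from each disjunction, including those for $r_0$. Call $\head(r_0)$ and the heads in conditions of the third kind \emph{marked}. Choose the order of the marked atoms and the place among them where $T_d$ ends. There are $\size^{O(k+1)}$ combinations.

The marked atoms now have fixed positions. Every other atom must be placed outside $P_d$ or in one of the gaps determined by the marked atoms and the end of $T_d$. Each remaining requirement restricts the positions of atoms individually:
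\begin{itemize}
\item an atom outside $L$ does not precede $\head(r)$;
\item an atom of $\bodyp(r)$ precedes $\head(r)$;
\item an atom of $\bodyn(r)$ lies outside $P_d$ or outside $T_d$, as the position of $\head(r)$ dictates;
\item no atom lies between the end of $T_d$ and $\head(r_0)$, or after the end of $T_d$ if we chose $T_d=P_d$;
\item the conditions of the first kind hold.
\end{itemize}
The second and third requirements apply to $r_0$ as well. The order inside a gap is irrelevant. So the set is nonempty iff, for some combination, every atom has an admissible position. This is decided in time $\size^{O(k+1)}$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-hide}]
Run a correct procedure that makes at most $q$ calls on $\OO_0$. At least $K-qD$ of the other ontologies answer all these calls as $\OO_0$ does. The procedure has the same output on all of them, and this output is correct for at most one. So $K-qD\le1$.
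\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
For a family $\cF$ closed under pairwise intersection, the \emph{models of $\cF$} are those of $(\OO[\cF],\PP)$. Let $\cG\subseteq\cF$ both be closed under pairwise intersection. The definition of $\Gamma$ gives two facts.
\begin{enumerate}[(a)]
\item A model of $\cF$ with both components in $\cG$ is a model of $\cG$.
\item Suppose $\cG$ is downward closed in $\cF$. Then the models of $\cG$ are exactly the models $(T,P)$ of $\cF$ with $P\in\cG$. Indeed, if some member of $\cG$ satisfies a reduct, then the least member of $\cF$ that satisfies it lies in $\cG$.
\end{enumerate}

Let $\cF$ be the family of closed sets of an ontology with $\mu=\mu(\PP)$ models. We first find a family $\cG\subseteq\cF$, closed under intersection, and a set $E$ of at least $\sqrt\mu/\nu^2$ models of $\cG$. The second components of the members of $E$ will have equal size, and the following will hold.
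\begin{quote}
($\dagger$)\quad A model of $\cG$ that is strictly $\preceq_p$-above one member of $E$ is $\preceq_p$-above all of them.
\end{quote}

Suppose $\cF$ has at least $\sqrt\mu$ models that are $\preceq_p$-maximal. Take $\cG=\cF$, and let $E$ consist of the maximal models with the most frequent value of $|P|$. Then ($\dagger$) is vacuous.

Otherwise, some maximal model $(T^*,P^*)$ is $\preceq_p$-above at least $\sqrt\mu$ models, counting itself. Among these, let $E$ consist of those with the most frequent value $(t,s)$ of $(|T|,|P|)$. Let
\[
\cG=\{Z\in\cF\mid Z\subseteq T^*,\ |Z|\le t\}\ \cup\ \{T^*\}\ \cup\ \{Z\in\cF\mid P^*\subseteq Z\}.
\]
Since $T^*\subseteq P^*$, this family is closed under intersection. By (a), the pair $(T^*,P^*)$ and all members of $E$ are models of $\cG$. Let $(T,P)$ be a model of $\cG$ strictly above a member of $E$. By (\ref{eq-order}) we have $|T|>t$, so $T^*\subseteq T$ by the definition of $\cG$. By (\ref{eq-order}) again, $(T^*,P^*)\preceq_p(T,P)$. This proves ($\dagger$).

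In either case, for $e=(T_e,P_e)\in E$ define
\[
\cG_0=\{Z\in\cG\mid Z\subsetneq P_{e'}\text{ for some }e'\in E\},\qquad \cG_e=\cG_0\cup\{P_e\}.
\]
The family $\cG_e$ is downward closed in $\cG$. By (b), $e$ is a model of $\cG_e$, and any other model is a model of $\cG$ with $P\subsetneq P_{e'}$ for some $e'\in E$. Such a model is strictly above $e'$ by (\ref{eq-order}), and so is above $e$ by ($\dagger$). Thus $e$ is the well-founded model of $(\OO[\cG_e],\PP)$.

Suppose $\OO[\cG_e]$ and $\OO[\cG_0]$ answer a call $(X,B)$ differently. Then $X\subseteq P_e\subseteq\Sigma\setminus B$, and no member of $\cG_0$ lies between $X$ and $\Sigma\setminus B$. This cannot happen for two different $e,e'\in E$. The sets $P_e$ and $P_{e'}$ are distinct and of equal size, so $P_e\cap P_{e'}$ would be such a member. Lemma~\ref{lem-hide} with $D=1$ gives $\Qwf(\PP)\ge|E|-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-tight}]
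Let $V$ be the set of $4q$-element subsets of $\{1,\dots,8q\}$, so $|V|=g$. Write $u\sim u'$ if $|u\cap u'|=q$. This relation is symmetric and irreflexive.

We use the following case of the two-family theorem of Frankl and R\"odl \cite{fr} (see \cite[Theorem~7]{kl}, with $\alpha=1/2$ and $\epsilon=1/8$). There is an absolute $\delta>0$ such that, if $A,B\subseteq V$ and no member of $A$ is adjacent to a member of $B$, then $|A||B|\le(1-\delta)^{8q}g^2$. Since $g\le2^{8q}$, there is an absolute $\gamma\in(0,1)$ such that these sets satisfy
\begin{equation}\label{eq-fr}
|A||B|\le g^{2-2\gamma}.
\end{equation}

\emph{The program.} The atoms are $z$ and the $h_{i,u}$ and $b_{i,u}$ for $1\le i\le k$ and $u\in V$. For all $i$ and $u$, the rules are
\begin{align*}
1.\quad&\bfK h_{i,u}\leftarrow\Not b_{i,u}.\\
2.\quad&\bfK z\leftarrow\Not b_{i,u},\ \Not b_{i,u'}. &&(u'\ne u)\\
3.\quad&\bfK z\leftarrow\Not b_{i,u},\ \Not h_{i,u'}. &&(u'\not\sim u,\text{ including }u'=u)\\
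4.\quad&\bfK z\leftarrow\{\bfK b_{i,u'}\mid u'\in V\}.\\
5.\quad&\bfK a\leftarrow\bfK z. &&(a\in\Sigma)
\end{align*}
There are $O(n^2)$ of them. For $v\in V^k$ let
\[
H_v=\{h_{i,v_i}\mid i\le k\},\qquad
Y_v=\{b_{i,u}\mid u\ne v_i\}\cup\{h_{i,u}\mid u\not\sim v_i\}.
\]
Then $H_v\subseteq Y_w$ iff there is no $i$ with $v_i\sim w_i$. Also, $Y_v\subseteq Y_w$ only if $v=w$. Two facts hold for every ontology.

\begin{enumerate}[(a)]
\item \emph{If $(T,P)$ is a model with $z\notin P$, then for some $v$ we have $Y_v\subseteq T=P=\cl(H_v)$, and no $b_{i,v_i}$ is in $P$.}

The set $P$ satisfies $\PP^T$. By rules 4, for each $i$ there is a $v_i$ with $b_{i,v_i}\notin P$. No rule of type 2 or 3 can contribute to $\PP^T$, which forces $Y_v\subseteq T$. So $\PP^T$ consists of the facts $H_v$ and the rules 4 and 5, whose bodies are not contained in $P$. The closed set $\cl(H_v)\subseteq T$ therefore satisfies $\PP^T$, and $P\subseteq\cl(H_v)$.

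\item \emph{If $\cl(H_v)=Y_v$, then $(Y_v,Y_v)$ is a model.}

The reduct $\PP^{Y_v}$ consists of the facts $H_v$ and the rules 4 and 5, whose bodies are not contained in $Y_v$. So $\Gamma(Y_v)=Y_v$.
\end{enumerate}

\emph{Counting models.} Fix $u\sim u'$, and let $\cF=\{Y_v\mid v\in\{u,u'\}^k\}$. For each such $v$, the only member of $\cF$ that contains $H_v$ is $Y_v$. By (b), $\mu(\PP)\ge2^k$.

Now fix any ontology. A model with $z\in P$ has $P=\Sigma$, so there is at most one. Take two other models $(T,T)\ne(T',T')$, with tuples $v$ and $w$ as in (a). Then $v\ne w$, and $b_{i,w_i}\in T\setminus T'$ wherever $v_i\ne w_i$. If no coordinate had $v_i\sim w_i$, we would have $H_v\subseteq Y_w\subseteq T'$ and hence $T=\cl(H_v)\subseteq T'$. So $v$ and $w$ are adjacent in some coordinate.

We bound the number of such tuples by Lov\'asz's method \cite{lov}. Let $\sigma_u\in\{-1,1\}^{8q}$ be the sign vector of $u\in V$, and define the unit vector
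\[
x_u=\Big(\sqrt{1/3},\ \sqrt{2/3}\;\sigma_u/\sqrt{8q}\Big).
\]
If $u\sim u'$, the sign vectors differ in $6q$ places, so $\langle\sigma_u,\sigma_{u'}\rangle=-4q$ and $\langle x_u,x_{u'}\rangle=0$. Hence the vectors $x_{v_1}\otimes\dots\otimes x_{v_k}$ of different models are orthonormal. Each has first coordinate $3^{-k/2}$, so by Bessel's inequality there are at most $3^k$ of them. Thus $\mu(\PP)\le3^k+1$.

\emph{Counting calls.} Let $D=g^{(1-\gamma)k}\ge1$. Call $X\subseteq\Sigma$ \emph{common} if $X\subseteq Y_v$ for more than $D$ tuples $v$. Subsets of common sets are common.

A common set $X$ contains $H_v$ for at most $D$ tuples $v$. To see this, let $A_i=\{u\mid h_{i,u}\in X\}$ and let $B_i$ be the set of vertices with no neighbour in $A_i$. If $X\subseteq Y_v$, then $v_i\in B_i$ for all $i$. So $\prod_i|B_i|>D$. By (\ref{eq-fr}) we have $\prod_i|A_i||B_i|\le D^2$. Hence $\prod_i|A_i|\le D$, and this product counts the $v$ with $H_v\subseteq X$.

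Let $\cF_0$ be the family of common sets, and for $v\in V^k$ let
\[
\cF_v=\{X\in\cF_0\mid H_v\not\subseteq X\}\cup\{Y_v\}.
\]
This family is closed under intersection, and $Y_v$ is its only member that contains $H_v$. By (b), $(Y_v,Y_v)$ is a model under $\OO[\cF_v]$. No member of $\cF_v$ contains $z$. So by (a), any other model would be $(T,T)$ for a common set $T$ that contains some $Y_w$. Such a $T$ lies in at most one of the sets $Y_{w'}$, so it is not common. Thus $(Y_v,Y_v)$ is the only model, and it is the well-founded model.

Consider a call $(X,B)$. If $X$ meets $B$, every ontology answers no, so assume it does not. If $X$ is common, then $\OO[\cF_0]$ answers yes, and so does $\OO[\cF_v]$ unless $H_v\subseteq X$. If $X$ is not common, then $\OO[\cF_0]$ answers no, and so does $\OO[\cF_v]$ unless $X\subseteq Y_v$. In both cases at most $D$ tuples are exceptions. Lemma~\ref{lem-hide} gives
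\[
\Qwf(\PP)\ge(g^k-1)/D\ge g^{\gamma k}/2 .
\]
For large $q$ we have $g^{\gamma/2}\ge2$ and $n\le2g^2+1\le g^3$. So $\Qwf(\PP)\ge g^{\gamma k/2}\ge n^{\gamma k/6}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Theorem~\ref{thm-upper} and the construction in Section~\ref{sec-complete} show that (i) implies (iii). The bound $\Qwf\le16\nu^2q$ shows that (iii) implies (ii). Theorem~\ref{thm-lower} shows that (ii) implies (i). Clearly (iv) implies (iii).

If the class is closed under deleting rules, (i) also bounds $\mu^*$ quasi-polynomially. Theorem~\ref{thm-time} then lists the models in quasi-polynomial time, and $\Theta$ with their greatest lower bound gives (iv).
\end{proof}

\end{document}
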